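# Soundness for Synchronous TeamQueue Parallel Revision Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandler & Booth construct iterated parallel revision by aggregating the orders that result from serial revisions, preferably with the Synchronous TeamQueue (STQ) aggregator. They prove several postulates sound and ask for characterisations. We show that, for the class of STQ operators built from AGM and Darwiche–Pearl serial operators, it is undecidable whether a postulate of the usual universal form holds in all finite languages. The sound postulates are not even recursively enumerable, already for two successive revisions by at most two sentences each. Moreover, no set of universal belief-set postulates, finite or infinite, characterises the class. Both results hold for every subclass that retains the operators based on lexicographic revision.

With lexicographic serial revision, undecidability persists for Borda and related aggregators if longer sequences of revisions are allowed. It persists for every anonymous, neutral and Paretian aggregator if postulates may quantify over worlds. In contrast, soundness of two-step postulates is decidable for the class of all TeamQueue operators, synchronous or not.

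## 1 Introduction

An agent who receives two reports at once, that $A$ and that $B$, is not in the position of an agent who receives the single report that $A\wedge B$. The two may agree for the moment, but disagree about $A$ once $B$ has been refuted. Delgrande & Jin [2012] developed this observation into a theory of iterated *parallel* revision, with postulates supported by a construction on ranking functions.

Chandler & Booth [2025b] offer a construction that dispenses with numerical ranks. One revises by each report separately, aggregates the resulting plausibility orders with a *TeamQueue* aggregator, and revises the aggregate by the conjunction of the reports. The aggregator that they single out is the synchronous one, STQ, which takes the rational closure of the conditional beliefs common to its inputs. They establish that a number of plausible postulates are sound. Their first open problem is to go beyond soundness and characterise the resulting classes of operators, for instance the class obtained from all serial operators that satisfy the AGM and Darwiche–Pearl postulates.

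We give a negative answer for the synchronous construction. No effective proof system yields exactly the postulates that hold for it in all finite languages, and no set of postulates of the customary universal form characterises it. The reason is that a single STQ revision by two sentences already behaves like a counter with a sign test. Finitely many such revisions, all applied to the same prior state, can check a computation of any length.

The difficulty extends to other aggregators, when these are applied to lexicographic serial revisions and the postulates are suitably enriched. It also affects three constructions for iterated contraction. It does not affect a simple additive operator on ranking functions. In this respect, the ordinal construction is harder to axiomatise than a numerical one.

The closest earlier results concern single-step revision. Ben-Naim [2006] shows that certain classes of distance-based operators lack finite characterisations. Turán & Yaggie [2015] formalise the notion of a postulate and exhibit classes of operators, based on partial orders, that are not finitely characterisable. Our notion of a postulate is an iterated counterpart of theirs. In the iterated setting, Sauerwald & Beierle [2022] simulate each Turing machine by an unbounded sequence of revisions with a purpose-built operator. Here the operator is an existing one, and the sequences in the main theorem have length two.

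Sections 2 and 3 supply the background on revision and on TeamQueue aggregation. Section 4 presents the main results and the reduction behind them. Section 5 considers other constructions, and Section 6 closes with some open questions. All proofs are in the appendix.

## 2 Background on serial and parallel belief revision

A *language* is a propositional language with finitely many atoms. Its set of worlds is $W$. We identify each sentence with its set of models.

A belief state $\Psi$ has a belief set $[\Psi]$ and a total preorder (TPO) $\preccurlyeq_\Psi$ on $W$, whose minimal worlds are the models of $[\Psi]$. We write $\prec$ and $\sim$ for the strict and symmetric parts of a TPO. Its *levels* are its equivalence classes, listed from the bottom.

An *AGM* serial revision operator $\ast$ [Alchourrón et al., 1985] takes a state and a consistent sentence $A$ to a state whose minimal worlds are $\min(\preccurlyeq_\Psi,A)$. It is a *DP* operator [Darwiche & Pearl, 1997] if it satisfies:

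- **(C1)** If $x,y\in A$, then $x\preccurlyeq_{\Psi\ast A}y$ iff $x\preccurlyeq_\Psi y$.
- **(C2)** If $x,y\notin A$, then $x\preccurlyeq_{\Psi\ast A}y$ iff $x\preccurlyeq_\Psi y$.
- **(C3)** If $x\in A$, $y\notin A$ and $x\prec_\Psi y$, then $x\prec_{\Psi\ast A}y$.
- **(C4)** If $x\in A$, $y\notin A$ and $x\preccurlyeq_\Psi y$, then $x\preccurlyeq_{\Psi\ast A}y$.

*Lexicographic* revision $\ast_{\mathrm L}$ [Nayak et al., 2003] is the DP operator that places every $A$-world below every $\neg A$-world.

A *package* is a finite, nonempty, consistent set of sentences. A *parallel revision operator* $\circledast$, over a given language and set of states, takes a state $\Psi$ and a package $S$ to a state whose minimal worlds are $\min(\preccurlyeq_\Psi,\bigwedge S)$. Delgrande & Jin's counterparts of the DP postulates are:

- **(PC3)** If $x$ satisfies each member of $S$ that $y$ does, and $x\prec_\Psi y$, then $x\prec_{\Psi\circledast S}y$.
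- **(PC4)** The same, with $\preccurlyeq$ in place of $\prec$.

All these principles have equivalent formulations in terms of belief sets. For example, (C3) becomes: if $A\in[\Psi\ast B]$, then $A\in[(\Psi\ast A)\ast B]$. We need a precise description of this format.

**Definition 1.** A *postulate* is a Boolean combination of conditions of the forms
$$\varphi\in\mathrm{Cn}(\varnothing)\qquad\text{and}\qquad\varphi\in[\Psi\circledast S_1\circledast\cdots\circledast S_k],$$
where $\varphi$ and the members of the finite sets $S_i$ are Boolean combinations of sentence variables. It is *two-step* if $k\le2$ throughout, and *binary* if every $S_i$ has at most two members.

An operator *satisfies* the postulate if it is true for every state $\Psi$ and all values of the variables. The postulate is *sound* for a class of operators, possibly over different languages, if every member satisfies it.

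For definiteness, a condition with an inconsistent input counts as true. Our reductions do not depend on this convention.

An equality of belief sets in the conclusion of a principle is expressed with one extra variable. A principle with variables for packages amounts to a set of postulates, one for each choice of their sizes. In particular, the belief-set forms of (PC3) and (PC4) are sets of two-step postulates.

## 3 Background on TeamQueue aggregation

An *aggregator* $\oplus$ maps each profile $\langle\preccurlyeq_1,\dots,\preccurlyeq_n\rangle$ of TPOs to a TPO $\preccurlyeq_\oplus$. A *TeamQueue (TQ) aggregator* builds the levels of its output in rounds:
$$T_i=\bigcup_{j\in a(i)}\min\bigl(\preccurlyeq_j,\;W\setminus(T_1\cup\dots\cup T_{i-1})\bigr).$$
Here $a(i)$ is a nonempty set of indices, which may depend on the profile. The *synchronous* aggregator STQ uses all the indices in every round.

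Chandler & Booth [2025a, Theorem 3] show that a TPO is a TQ aggregate of a profile exactly when it satisfies:

- **(F)** For each $U\subseteq W$, the set $\min(\preccurlyeq_\oplus,U)$ is a union of some of the sets $\min(\preccurlyeq_j,U)$.

Applying (F) to pairs of worlds gives two Pareto properties:

- **(SPU)** If $x\prec_jy$ for all $j$, then $x\prec_\oplus y$.
- **(WPU)** If $x\preccurlyeq_jy$ for all $j$, then $x\preccurlyeq_\oplus y$.

**Definition 2** [Chandler & Booth, 2025b]. A *TQ operator* is a parallel revision operator for which there are AGM and DP operators $\ast$ and $\ast'$, the latter acting on TPOs, and a TQ aggregator $\oplus$, such that
$$\preccurlyeq_{\Psi\circledast\{A_1,\dots,A_n\}}\;=\;\oplus\langle\preccurlyeq_{\Psi\ast A_1},\dots,\preccurlyeq_{\Psi\ast A_n}\rangle\ast'(A_1\wedge\dots\wedge A_n).\tag{Agg}$$
It is an *STQ operator* if $\oplus$ can be taken to be STQ.

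The following example shows the behaviour that we shall exploit.

**Example 1.** Let $W=\{x,y,z,w\}$, $A=\{x,y,z\}$ and $B=\{y,w\}$, and let $\ast$ be lexicographic.

- The prior $x\prec y\prec\{z,w\}$ gives the STQ aggregate $\{x,y\}\prec\{z,w\}$.
- The prior $y\prec x\prec\{z,w\}$ gives $y\prec\{x,w\}\prec z$.

The shared world $y$ costs the queue for $A$ a round only if the other queue has not already removed it. The comparison between $z$ and $w$ records whether this happened. By (C2), that comparison survives the final revision by $A\wedge B$.

## 4 The postulates of synchronous parallel revision

### 4.1 Main results

**Definition 3.** A class of STQ operators is *ample* if, for every language and every TPO on its worlds, some member of the class has a state with that TPO at which its serial operator $\ast$ revises lexicographically.

The class of all STQ operators is ample. So is the class obtained by imposing on $\ast$ and $\ast'$ any further constraints that lexicographic revision satisfies.

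Recall that the register machines that never halt, when started on empty registers, do not form a recursively enumerable set [Minsky, 1967].

**Theorem 1.** *From a register machine $M$ one can compute a binary two-step postulate $\pi_M$ such that:*

*(a) if $M$ does not halt, every STQ operator satisfies $\pi_M$;*

*(b) if $M$ halts, every ample class has a member that violates $\pi_M$.*

*Hence the binary two-step postulates that are sound for an ample class do not form a recursively enumerable set.*

So any effective proof system that proves only sound postulates misses one that holds for every STQ operator.

One might still hope for a representation theorem with an infinite, perhaps noncomputable, list of postulates. Say that a set of postulates *characterises* a class if its members are exactly the parallel revision operators that satisfy the set.

**Theorem 2.** *No set of postulates characterises an ample class of STQ operators, even with no bound on the number of steps or on the size of packages.*

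The rest of this section constructs $\pi_M$. Two general ideas are borrowed. Checking a proposed computation with several weak devices is classical [Hartmanis, 1967]. Arranging for every error to move a final total in the same direction is familiar from the theory of weighted automata [Almagor et al., 2011]. Our task is to obtain such devices from STQ, using conditions that see only minimal worlds and cannot mention the unknown operator $\ast$.

### 4.2 Balanced words

For a word $w$ and a set of letters $P$, let $|w|_P$ be the number of occurrences in $w$ of letters from $P$.

**Definition 4.** A *balance system* consists of a finite alphabet, a distinguished letter $s$, and finitely many triples $(P,Q,Z)$ of pairwise disjoint sets of letters. A *solution* is a word $w$ that begins with $s$ and is such that, for each triple:

- $|w|_P=|w|_Q$, and
- $|u|_P=|u|_Q$ for every prefix $u$ of $w$ that is immediately followed by a letter from $Z$.

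**Lemma 1.** *From a register machine $M$ one can compute a balance system that has a solution iff $M$ halts.*

### 4.3 Writing a word into a prior

Fix the balance system of $M$. Take enough sentence variables, and call their complete conjunctions *cells*. Designate distinct cells as the following *colours*:

- four *letter colours* $t_0,t_1,t_2,t_3$ for each letter $t$;
- four *markers* $b,e_1,e_2,e_3$;
- one further colour $r$.

For a set of letters $P$, write $P_i$ for $\bigvee_{t\in P}t_i$.

Postulates can compare sentences by their lowest worlds. Write $A\prec_\Phi B$ for $\neg B\in[\Phi\circledast\{A\vee B\}]$, and $A\preccurlyeq_\Phi B$ for $\neg A\notin[\Phi\circledast\{A\vee B\}]$. For consistent $A$, these say that the lowest $A$-worlds lie strictly, respectively weakly, below all $B$-worlds. Write $A\sim_\Phi B$ if $\preccurlyeq_\Phi$ holds both ways.

The first condition fixes where the word begins and ends:

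- **(Frame)** The markers, $r$ and $s_1$ are consistent; $\;s_1\sim_\Psi b\prec_\Psi e_1\sim_\Psi e_2\sim_\Psi e_3\prec_\Psi r$; and $b\preccurlyeq_\Psi t_1$ for every letter $t$.

Let $N_\Phi(X,\mu)$ be the number of levels of $\preccurlyeq_\Phi$ that meet $X$ and lie strictly below the lowest $\mu$-world. Consider the following equations, for all letters $t$ and all letters $u\ne t$:

- **(N1)** $N_\Psi(t_i,e_1)=N_\Psi(t_j\vee t_k,e_2)$, whenever $\{i,j,k\}=\{1,2,3\}$.
- **(N2)** $N_\Psi(t_0,b)=N_\Psi(t_1,e_2)$.
- **(N3)** $N_\Psi(t_0\vee u_1,e_1)=N_\Psi(t_2\vee u_2,e_2)$.

**Lemma 2.** *Assume (Frame) and (N1)–(N3). Strictly below $e_1$, the colours $t_1,t_2,t_3$ of a letter occupy the same levels, and the sets of levels so assigned to distinct letters are disjoint. Read upwards, these levels spell a word that begins with $s$.*

Conversely, let $w$ be a word of length $n$ that begins with $s$. A *standard prior* for $w$ has the following levels, from the bottom:

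1. For each letter $t$ of $w$ in turn, a level with one $t_0$-world.
2. For each letter $t$ of $w$ in turn, a level with three worlds, coloured $t_1,t_2,t_3$. The first of these levels also contains one $b$-world.
3. A level with three worlds, coloured $e_1,e_2,e_3$.
4. $2n+1$ levels, each with one $r$-world.
5. A top level, with worlds in arbitrary cells, that brings the total number of worlds to a power of two.

Any assignment of cells to worlds is realised by suitable values of the variables. A standard prior for $w$ satisfies (Frame) and (N1)–(N3), and it spells $w$.

### 4.4 Reading the word by parallel revision

The next lemma describes in general what happened in Example 1.

**Lemma 3.** *Let $L_1,\dots,L_p$ be an ordered partition of $W$, and let $G,H\subseteq W$. Suppose that the levels of $\preccurlyeq_1$ begin with the nonempty sets among $L_1\cap G,\dots,L_p\cap G$, in that order, and likewise for $\preccurlyeq_2$ and $H$. Put $g_0=h_0=0$ and*
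$$g_k=\begin{cases}g_{k-1}+1&\text{if }L_k\text{ meets }G\setminus H,\text{ or }L_k\text{ meets }G\cap H\text{ and }g_{k-1}\le h_{k-1},\\ g_{k-1}&\text{otherwise,}\end{cases}$$
*with $h_k$ defined symmetrically. For $x\in L_k$, put*
$$\tau(x)=\begin{cases}g_{k-1}+1&\text{if }x\in G\setminus H,\\ h_{k-1}+1&\text{if }x\in H\setminus G,\\ \min(g_{k-1},h_{k-1})+1&\text{if }x\in G\cap H.\end{cases}$$
*Then, for each $i\le\min(g_p,h_p)$, the $i$th level of the STQ aggregate of $\preccurlyeq_1$ and $\preccurlyeq_2$ is $\{x\in G\cup H:\tau(x)=i\}$.*

An arbitrary DP operator need not produce queues of this form. But the postulate itself can check that it has done so.

Let $X$ and $Y$ be disjunctions of letter colours, and let $\mu$ and $\nu$ be distinct markers. Put $A=X\vee\mu\vee r$ and $B=Y\vee\nu\vee r$. Define $\mathrm{Tie}(X,\mu;Y,\nu)$ as the conjunction of
$$\mu\prec_{\Psi\circledast\{A,r\}}\neg A,\qquad\nu\prec_{\Psi\circledast\{B,r\}}\neg B,\qquad\mu\sim_{\Psi\circledast\{A,B\}}\nu.$$

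The *totals* of this condition are the numbers $g_p$ and $h_p$ defined by the recurrence of Lemma 3 from the following data. The $L_k$ are the prior levels, $G$ is the set of $A$-worlds weakly below the lowest $\mu$-world, and $H$ is the set of $B$-worlds weakly below the lowest $\nu$-world. The totals depend on the prior alone.

**Lemma 4.** *Let $\circledast$ be an STQ operator, and assume (Frame).*

*(a) If $\mathrm{Tie}(X,\mu;Y,\nu)$ holds, its totals are equal.*

*(b) The converse holds if the prior is standard and $\ast$ is lexicographic at $\Psi$.*

*(c) If $X$ and $Y$ share no colour, the totals are $N_\Psi(X,\mu)+1$ and $N_\Psi(Y,\nu)+1$.*

The postulate $\pi_M$ states that the following conditions do not all hold:

1. (Frame).
2. $\mathrm{Tie}(X,\mu;Y,\nu)$, for each equation $N_\Psi(X,\mu)=N_\Psi(Y,\nu)$ in (N1)–(N3).
3. For each triple $(P,Q,Z)$ of the balance system:
$$\begin{gathered}\mathrm{Tie}(P_1,e_1;\;Q_1,e_2),\\ \mathrm{Tie}(P_1\vee Z_1\vee Z_2,e_1;\;Q_1\vee Z_2,e_2),\\ \mathrm{Tie}(Q_1\vee Z_1\vee Z_2,e_1;\;P_1\vee Z_2,e_2).\end{gathered}$$

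## 5 Other constructions

### 5.1 Score aggregators and iterated contraction

Theorem 1 relies on the way in which STQ treats worlds shared by two queues. If longer sequences of changes are allowed, it is enough that an operator can align two disjoint propositions level by level.

A *score aggregator* returns a single input unchanged. Given two inputs, it orders worlds by $f(\rho_1(x),\rho_2(x))$, where $\rho_j(x)$ is the index of the level of $x$ in the $j$th input. We require $f$ to be $\min$, or $\max$, or a symmetric function into a linear order that is strictly increasing in each argument. This covers the Borda rule, leximin, leximax, and the MinRank aggregator of Chandler & Booth [2025a].

We also consider three constructions for contraction:

- *Lexicographic contraction* by $\neg A$ [Nayak et al., 2007] has as its $i$th level the union of the $i$th level of the prior restricted to $A$ and the $i$th level of the prior restricted to $\neg A$.
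- *STQ-lex contraction* by $\neg A$ [Booth & Chandler, 2016] is the STQ aggregate of the prior and its lexicographic revision by $A$.
- *STQ parallel contraction* [Chandler & Booth, 2025a] is the STQ aggregate of the serial contractions by the members of a set. We base it on *priority contraction*. Priority contraction by $\neg A$ has first level $\min(\preccurlyeq,W)\cup\min(\preccurlyeq,A)$ and orders the other worlds as lexicographic revision by $A$ does.

Postulates for these operations are defined as in Definition 1, with the relevant operations in place of $\circledast$.

**Theorem 3.** *In each of the following cases, the postulates that hold for all priors in all languages do not form a recursively enumerable set:*

*(a) parallel revision defined by (Agg) from $\ast_{\mathrm L}$, a score aggregator and any AGM and DP operator $\ast'$;*

*(b) lexicographic contraction;*

*(c) STQ-lex contraction together with lexicographic revision;*

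*(d) STQ parallel contraction based on priority contraction.*

*In cases (b)–(d), no set of postulates characterises the operators that follow the given rule.*

Ramachandran et al. [2012] characterise natural and priority contraction by postulates of the standard kind, but use a form of ranking function for lexicographic contraction. Part (b) shows that something beyond Definition 1 is indeed needed. Part (c) bears on the characterisation of STQ-lex contraction, which Booth & Chandler [2016] leave open.

### 5.2 Arbitrary fair aggregators

A *first-order postulate* is again universally quantified over states and sentences. Its body is any first-order formula about worlds, with atoms $x=y$, $\;x\in\varphi$, $\;x\preccurlyeq_\Psi y$ and $x\preccurlyeq_{\Psi\circledast\{\varphi,\psi\}}y$. Existential quantification over worlds occurs, for instance, in the Parity principle that Chandler & Booth use to single out STQ.

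An aggregator is *anonymous* if the order of its inputs is irrelevant, and *neutral* if it commutes with permutations of worlds.

**Theorem 4.** *For each language, take any anonymous and neutral aggregator that satisfies (SPU) and (WPU). Define $\circledast$ on all TPOs by (Agg), using $\ast_{\mathrm L}$ and any AGM and DP operator $\ast'$. Then the first-order postulates that are sound for this family do not form a recursively enumerable set.*

### 5.3 Decidable cases

These results are not mere consequences of the expressive power of postulates. For comparison, let $v_S(x)$ be the number of members of $S$ that are false at $x$.

The *counting operator* orders worlds by $v_S$ and breaks ties by the prior. Rules of this kind are familiar from prioritised merging [Delgrande et al., 2006].

The *additive operator* acts on ranking functions $\kappa:W\to\mathbb N$ with minimum $0$. Writing $\kappa(A)$ for the least rank of an $A$-world, it is given by
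$$(\kappa\circledast S)(x)=\kappa(x)-\kappa\bigl(\textstyle\bigwedge S\bigr)+\bigl(\kappa(\textstyle\bigwedge S)+1\bigr)\,v_S(x).$$
On singletons, this is the ranking operator of Darwiche & Pearl [1997]. Both operators evidently satisfy (PC3) and (PC4).

**Proposition 1.** *Soundness, over all languages, is decidable for:*

*(a) two-step postulates and the class of all TQ operators;*

*(b) arbitrary postulates in the sense of Definition 1 and the additive operator;*

*(c) first-order postulates and the counting operator.*

Comparing (a) with Theorem 1 shows that it is the requirement of synchrony that makes the two-step theory undecidable.

## 6 Concluding comments

The soundness results for STQ parallel revision cannot be completed by any effective list of further postulates. This remains so under any constraint on serial revision that lexicographic revision meets.

The scope of this conclusion should be kept in view. It concerns postulates that hold whatever the finite language, as those in the literature are meant to. For one fixed language, two-step soundness for STQ operators is a finite question (Lemma 5 below). Also, Theorem 2 does not exclude characterisations with existential quantifiers, of which Definition 2 is a trivial example. What Theorem 1 shows is that no calculus can derive all the two-step consequences of such a characterisation. The situation resembles that of first-order validity in finite structures [Trakhtenbrot, 1950].

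Two questions remain. First, the classes based only on natural or restrained serial revision are not ample, and it would be useful to know exactly which serial operators give a decidable theory. Second, we have not determined whether Proposition 1(a) extends to sequences of arbitrary length.

## Appendix: proofs

### Lemma 1 (halting reduces to balance systems)

A machine instruction either increments a register, or branches on whether a register is zero and decrements it if it is not. We may assume that $M$ empties its registers before halting.

*The graph.* Represent $M$ by a directed graph acting on integer-valued registers, initially zero. An edge is unlabelled, or carries one of the labels $+j$, $-j$ and "test $j=0$".

An increment becomes an edge $+j$, and a zero branch becomes a test edge. A nonzero branch becomes an edge $-j$ followed by this routine, which uses an auxiliary register $a$:

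> repeat $(-j,+a)$ any number of times; test $j=0$;
> repeat $(-a,+j)$ any number of times; test $a=0$.

Entered with $a=0$, the routine can be passed iff register $j$ is nonnegative, and it then restores both registers.

Let $\omega$ be the halting vertex, which has no outgoing edge. Add new vertices $\iota$ and $q_0$, an unlabelled edge $s$ from $\iota$ to $q_0$, and an unlabelled edge from $q_0$ to the first instruction. Subdivide every edge except $s$ into three, keeping its label on one of them. There are now no loops, and no two edges join the same pair of vertices.

If a walk from $\iota$ to $\omega$ passes all its tests, then $M$ halts. If $M$ halts, there is such a walk that ends with all registers zero.

*The system.* The letters are the edges. Call a vertex *inner* if it is neither $\iota$ nor $\omega$. The triples are:

- for each inner vertex: its incoming edges, its outgoing edges, and all other edges;
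- for each register: its increments, its decrements, and its tests.

If $M$ halts, the walk just described is a solution.

*The converse.* Let $w$ be a solution. The *load* of an inner vertex after a prefix is the number of occurrences of its incoming edges minus that of its outgoing edges. The vertex triples imply:

> ($\star$) If an inner vertex has nonzero load, then $w$ continues, and its next letter is incident with that vertex.

Let $s^m$, with $m\ge1$, be the longest initial run of $s$ in $w$. Suppose that $w$ has a prefix $d_1^m\cdots d_k^m$, where $d_1=s$ and $d_1\cdots d_k$ is a walk ending at an inner vertex $p$. This holds for $k=1$. Then $p$ has load $m$, and every other load is zero. By ($\star$), the next letter $d$ is incident with $p$.

Suppose that $d$ enters $p$. Then $d\ne s$: for $k=1$ this follows from the choice of $m$, and for $k>1$ from $p\ne q_0$. So $d$ leaves an inner vertex $p'$. After $d$, the load of $p'$ is negative and that of $p$ is positive. By ($\star$), the next letter is incident with both, so it is $d$ again. This repeats forever, contradicting the finiteness of $w$.

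So $d$ leads from $p$ to some vertex $q$. If $q$ is inner, then after $i$ copies of $d$, with $0<i<m$, both $p$ and $q$ have nonzero load. Hence ($\star$) forces $m$ consecutive copies of $d$, and the prefix extends by $d^m$.

Since $w$ is finite, we eventually reach $q=\omega$. Consider any edge of the resulting walk. Just before the block of $w$ corresponding to that edge, the net count of each register in $w$ is $m$ times its value along the walk. The register triples therefore show that the walk passes all its tests. So $M$ halts. $\square$

### Lemma 2 (the prior spells a word)

By (Frame), the markers $e_1,e_2,e_3$ first occur on the same level. Let $D_i(t)$ be the set of lower levels that meet $t_i$.

By (N1), $|D_i(t)|=|D_j(t)\cup D_k(t)|$ whenever $\{i,j,k\}=\{1,2,3\}$. Each of the three sets is thus at least as large as the others. So they and their pairwise unions all have the same size, and the three sets coincide. Call this set $D(t)$.

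Let $u\ne t$. By (N2), exactly $|D(t)|$ members of $D_0(t)$ lie strictly below $b$. By (Frame), no member of $D(u)$ does. So (N3) gives
$$|D(t)\cup D(u)|=|D_0(t)\cup D(u)|\ge|D(t)|+|D(u)|,$$
and $D(t)$ and $D(u)$ are disjoint.

Finally, by (Frame), the lowest level meeting $b$ belongs to $D(s)$, and no lower level belongs to any $D(t)$. $\square$

### Lemma 3 (the STQ recurrence)

We record three facts. The first two have symmetric versions for $H$.

(i) *If $x\in L_k\cap G$, then $\tau(x)\le g_k$.* If $x\notin H$ or $g_{k-1}\le h_{k-1}$, then $\tau(x)=g_{k-1}+1=g_k$. Otherwise, $\tau(x)=h_{k-1}+1\le g_{k-1}$.

(ii) *If $g_k=g_{k-1}+1$, then some $x\in L_k\cap G$ has $\tau(x)=g_k$.* Any world that witnesses the increment will do.

(iii) *For each $x\in L_k\cap(G\cup H)$, either $x\in G$ and $\tau(x)=g_{k-1}+1$, or $x\in H$ and $\tau(x)=h_{k-1}+1$.* This is immediate from the definition of $\tau$.

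We argue by induction on $i\le\min(g_p,h_p)$. The worlds removed before round $i$ are those of $G\cup H$ with $\tau<i$. There is a unique $k$ with $g_{k-1}=i-1$ and $g_k=i$.

By (i), all $G$-worlds in earlier levels have been removed, and the remaining worlds of $L_k\cap G$ are those with $\tau=i$. By (ii), there is at least one. So the first input contributes exactly $\{x\in L_k\cap G:\tau(x)=i\}$. The second input is treated symmetrically.

Conversely, let $\tau(x)=i$, with $x\in L_l$. By (iii) and symmetry, we may assume that $x\in G$ and $g_{l-1}=i-1$. By (i), $g_l=i$. So $l=k$, and $x$ is removed in round $i$. $\square$

### Lemma 4 (what Tie expresses)

By (Frame), neither $G$ nor $H$ contains an $r$-world. Part (c) follows, since $G$ and $H$ are then disjoint and the totals simply count the levels that meet them.

*Claim 1. If $\mu\prec_{\Psi\circledast\{A,r\}}\neg A$, then the levels of $\preccurlyeq_{\Psi\ast A}$ begin with the nonempty sets $L_k\cap G$, in order.*

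Choose a $\mu$-world $x$ that lies strictly below all $\neg A$-worlds in $\Psi\circledast\{A,r\}$. Suppose that $y\notin A$ and $y\preccurlyeq_{\Psi\ast A}x$. By (C3), $y\preccurlyeq_\Psi x$. Neither world satisfies $r$, so $y\preccurlyeq_{\Psi\ast r}x$ by (C2). By (WPU), $y$ is weakly below $x$ in the aggregate. By (C2) for $\ast'$, it remains so after the revision by $A\wedge r=r$. This contradicts the choice of $x$.

Hence $x$ lies strictly below all $\neg A$-worlds in $\Psi\ast A$. By (C1), so does every member of $G$, and the $A$-worlds keep their prior order. This proves the claim. The same argument applies to $B$, $\nu$ and $H$.

*Claim 2. If $\preccurlyeq_{\Psi\ast A}$ and $\preccurlyeq_{\Psi\ast B}$ satisfy the hypothesis of Lemma 3, then $\mu\sim_{\Psi\circledast\{A,B\}}\nu$ iff $g_p=h_p$.*

The $\mu$-worlds in $G\cup H$ are the lowest $\mu$-worlds of the prior. They belong to $G\setminus H$ and lie in the last level that meets $G$, so they have $\tau=g_p$. Likewise, the $\nu$-worlds in $G\cup H$ have $\tau=h_p$.

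By Lemma 3, if $g_p=h_p$, both markers first appear in round $g_p$. Otherwise, exactly one of them has appeared by round $\min(g_p,h_p)$. All $\mu$-worlds and $\nu$-worlds falsify $A\wedge B$, so (C2) for $\ast'$ preserves their order. This proves the claim.

Part (a) follows from the two claims.

For (b), lexicographic revision satisfies the hypothesis of Lemma 3, so Claim 2 gives the third conjunct of Tie. For the first conjunct, let $\mu$ first occur in the $j$th level of $\preccurlyeq_{\Psi\ast A}$. Then $j\le2n+1$, and the first $j$ levels of this order lie in $A\wedge\neg r$. The first $j$ levels of $\preccurlyeq_{\Psi\ast r}$ lie in $r$.

So in each of the first $j$ rounds, STQ removes one full level from each input. These rounds remove a $\mu$-world and no $\neg A$-world. By (C2), the final revision by $r$ leaves that $\mu$-world below all $\neg A$-worlds. The second conjunct is proved in the same way. $\square$

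### Theorem 1 (undecidability)

Assume (Frame). By Lemma 4(c), the Tie conditions in item 2 of $\pi_M$ have equal totals iff (N1)–(N3) hold. Suppose that they do, and let $w$ be the word given by Lemma 2. We show that the conditions in item 3 have equal totals iff $w$ is a solution.

Fix a triple $(P,Q,Z)$. By Lemma 4(c), its first condition has equal totals iff $|w|_P=|w|_Q$. Assume this, and consider the recurrence for its second condition.

- A level with a letter from $P$ increments only $g$.
- A level with a letter from $Q$ increments only $h$.
- A level with a letter from $Z$ meets $G\setminus H$ and $G\cap H$, but not $H\setminus G$. It increments $g$. It also increments $h$, unless $g<h$ just before that level. Call this exception a *stall*.
- The level on which $e_1$ and $e_2$ first occur increments both.
- No other level increments either.

Consequently,
$$g_p-h_p=|w|_P-|w|_Q+\#\text{stalls}=\#\text{stalls}.$$
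Until the first stall, the value of $g-h$ after a prefix $u$ is $|u|_P-|u|_Q$. So the totals are equal iff $|u|_P\ge|u|_Q$ for every prefix $u$ that is followed by a letter from $Z$. The third condition gives the reverse inequalities. This proves the stated equivalence.

For (a), suppose that an STQ operator violates $\pi_M$. Then, at some state and for some values of the variables, (Frame) and all the Tie conditions hold. By Lemma 4(a), each has equal totals. So the prior spells a solution, and $M$ halts by Lemma 1.

For (b), suppose that $M$ halts, and take a standard prior for a solution. It satisfies (Frame), and every Tie condition has equal totals. An ample class has a member with a state that has this prior and at which $\ast$ is lexicographic. By Lemma 4(b), all the Tie conditions hold there, so $\pi_M$ fails. This is so whichever cells occur in the top level.

Thus $\pi_M$ is sound for an ample class iff $M$ does not halt. $\square$

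### Theorem 2 (no characterisation)

**Lemma 5.** *Given a two-step postulate and a language, it is decidable whether some STQ operator over that language violates the postulate.*

*Proof.* The truth of an instance at $\Psi$ depends only on $\preccurlyeq_\Psi$ and the orders $\preccurlyeq_{\Psi\circledast S}$. These are determined by $\preccurlyeq_\Psi$, the table $A\mapsto\;\preccurlyeq_{\Psi\ast A}$, and the table of $\ast'$ on TPOs. There are finitely many choices of these data that obey the AGM and DP constraints. Each is realised by an operator: take the states to be the TPOs, and let $\ast$ be lexicographic at all other states. So we can check every choice. $\square$

Suppose that a set $\Sigma$ of postulates characterises an ample class $\mathcal K$. Given $M$, let $L^\circ$ be the language whose atoms are the variables of $\pi_M$. We claim that $M$ halts iff some STQ operator over $L^\circ$ violates $\pi_M$. By Lemma 5, this would decide the halting problem.

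The right-to-left direction is Theorem 1(a). Suppose that $M$ halts. Take the counterexample $\circledast\in\mathcal K$ from the proof of Theorem 1(b), with every cell represented in the top level. Let $\sigma$ be the substitution that gives the variables their values in this counterexample. Since every cell is consistent, $\sigma$ both preserves and reflects logical consequence.

Define an operator over $L^\circ$, with the same states, by
$$[\Psi]^\circ=\{\varphi:\sigma\varphi\in[\Psi]\},\qquad\Psi\circledast^\circ S=\Psi\circledast\sigma S.$$
It is a parallel revision operator, whose TPOs order the cells by their lowest worlds.

Each instance of a postulate for $\circledast^\circ$ has the same truth value as its image under $\sigma$ has for $\circledast$. So $\circledast^\circ$ satisfies $\Sigma$. It therefore belongs to $\mathcal K$ and is an STQ operator. It also violates $\pi_M$, which proves the claim. $\square$

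### Theorem 3 (score aggregators and contraction)

Comparisons of sentences remain expressible in all four cases. Where only contraction is available, replace revision by $A\vee B$ with contraction by $\neg(A\vee B)$ in their definitions. The models of the contracted belief set that satisfy $A\vee B$ are exactly the lowest $(A\vee B)$-worlds, so the meaning is unchanged.

*Step 1: alignment.* Let $X$, $Y$ and $r$ be consistent and pairwise exclusive. Let $X^1,\dots,X^m$ and $Y^1,\dots,Y^n$ be the levels of $\preccurlyeq_\Phi$ restricted to $X$ and to $Y$. In each case we give a fixed sequence of operations whose result $\Phi[X,Y]$ satisfies:

- **(A1)** The order is unchanged within each of $X$, $Y$ and $\neg(X\vee Y\vee r)$.
- **(A2)** If $m=n$, then $X^1$ and $Y^1$ are tied.
- **(A3)** If $X^1$ and $Y^1$ are tied, then $X^i$ and $Y^j$ are tied iff $i=j$.

In case (a), revision by a singleton is lexicographic, since by (C1)–(C3) the step $\ast'$ changes nothing. Put
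$$\Phi[X,Y]=\Phi\circledast\{Y\}\circledast\{X\}\circledast\{r\}\circledast\{X\vee r,\,Y\vee r\}.$$
The orders aggregated in the last step consist of the blocks $r,X,Y$ and $r,Y,X$, each followed by the remaining worlds. If $r$ has $c$ levels, the scores of $X^i$ and $Y^j$ are
$$f(c+i,\;c+n+i)\qquad\text{and}\qquad f(c+j,\;c+m+j).$$
These increase strictly with $i$ and $j$, and the remaining worlds have the same indices in both inputs. This gives (A1) and (A2). For $f=\min$, (A3) is immediate. For the other choices of $f$, a tie between $X^1$ and $Y^1$ forces $m=n$, and (A3) follows. The final step $\ast'$ has input $r$, so by (C2) it preserves all these comparisons.

In case (b), contract by $\neg Y$ and then by $\neg X$. The first contraction puts $Y^j$ on level $j$. Since $Y\subseteq\neg X$, the set $Y^j$ then lies in the $j$th level of the restriction to $\neg X$. So the second contraction puts $X^i$ on level $i$ and $Y^j$ on level $j$. Each contraction preserves the order within its input and within the negation of its input, which gives (A1).

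In case (c), revise lexicographically by $Y$, then by $X$, and then contract by $\neg Y$. The orders aggregated begin with the blocks $X,Y$ and $Y,X$. Round $i$ removes $X^i\cup Y^i$, for each $i\le\min(m,n)$.

In case (d), contract by $\{\neg X,\neg Y\}$. The set $\min(\preccurlyeq_\Phi,W)$ meets $X\cup Y$ only within $X^1\cup Y^1$. So the first round removes $\min(\preccurlyeq_\Phi,W)\cup X^1\cup Y^1$, and round $i$ removes $X^i\cup Y^i$ for $2\le i\le\min(m,n)$.

In (c) and (d), both inputs preserve the order within the three sets of (A1), so (A1) follows from (SPU) and (WPU). In (b)–(d), we have shown unconditionally that $X^i$ and $Y^j$ are tied iff $i=j$.

*Step 2: counting.* Now let $X$ and $Y$ be disjunctions of letter colours with no colour in common, and let $\mu\ne\nu$ be markers. Let $\mathrm{Eq}_\Phi(X,\mu;Y,\nu)$ state that, in $\Phi[X\vee\mu,Y\vee\nu]$, both $X\vee\mu\sim Y\vee\nu$ and $\mu\sim\nu$.

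The lowest $\mu$-worlds lie in level $N_\Phi(X,\mu)+1$ of the restriction to $X\vee\mu$, and similarly for $\nu$. So, by (A1) and (A3), Eq implies $N_\Phi(X,\mu)=N_\Phi(Y,\nu)$.

Using (A2) as well, the converse holds whenever each marker first occurs in the last level of its restriction. In cases (b)–(d), the converse always holds.

*Step 3: the reduction.* Impose (Frame), together with the condition $\mathrm{Eq}_\Psi$ for each equation in (N1)–(N3). By Lemma 2, the prior then spells a word $w$. For each triple $(P,Q,Z)$, put
$$\Psi'=\Psi[P_1\vee Z_1\vee e_1,\;Q_2\vee Z_2\vee e_2],$$
and impose also
$$\mathrm{Eq}_\Psi(P_1\vee Z_1,e_1;\;Q_2\vee Z_2,e_2)\qquad\text{and}\qquad\mathrm{Eq}_{\Psi'}(Z_1\vee Z_2,e_1;\;Z_3,e_3).$$

Consider the two subsequences of $w$ formed by the letters in $P\cup Z$ and by those in $Q\cup Z$. The first condition implies that they have the same length, and that $\Psi'$ aligns them position by position below $e_1\sim e_2$.

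Let $I$ and $J$ be the sets of positions that letters from $Z$ occupy in these subsequences. Then
$$N_{\Psi'}(Z_1\vee Z_2,e_1)=|I\cup J|,\qquad N_{\Psi'}(Z_3,e_3)=|w|_Z=|I|=|J|,$$
where the second equation uses (A1). The two counts agree iff $I=J$. This says that every letter from $Z$ is preceded in $w$ by equally many letters from $P$ and from $Q$. So if all the conditions hold, $w$ is a solution.

Conversely, take a standard prior for a solution, with its whole top level coloured $r$. All the required counts agree. Each marker has a single world, which lies strictly above all other worlds of the restriction in which it is used. This is so in $\Psi$ and, by the alignment, in each $\Psi'$. By Step 2, all the conditions hold.

The postulate that denies their conjunction is therefore sound iff $M$ does not halt.

*Step 4: characterisation.* In cases (b)–(d), the converse in Step 2 is unconditional, so the top level may contain every cell. As in the proof of Theorem 2, restricting this counterexample to $L^\circ$ preserves every postulate. If a set of postulates characterised the rule, then $M$ would halt iff the rule violated our postulate at some TPO over $L^\circ$. That is a finite check, a contradiction. $\square$

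### Theorem 4 (fair aggregators)

We use Post's correspondence problem [Post, 1946]. An instance is a finite list of pairs $(u_i,v_i)$ of nonempty words. A solution is a nonempty sequence of indices with $u_{i_1}\cdots u_{i_k}=v_{i_1}\cdots v_{i_k}$. The unsolvable instances are not recursively enumerable.

Take sentence variables $A$ and $B$. Use further variables to provide a colour $(i,j)$ for each position $j$ of each word $u_iv_i$, leaving at least one cell uncoloured. A coloured world *bears* the letter at its position. It is *left* if that position lies in $u_i$, and *right* otherwise.

Let $\theta$ state the following.

1. $A\wedge B$ has a model.
2. $\preccurlyeq_\Psi$ orders the coloured worlds linearly, and their colours form a nonempty concatenation of complete blocks $(i,1),\dots,(i,|u_iv_i|)$.
3. $\preccurlyeq_{\Psi\circledast\{A,B\}}$ orders the coloured worlds linearly, and agrees with $\preccurlyeq_\Psi$ on the left worlds and on the right worlds.
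4. In this second order, left and right worlds alternate, beginning with a left world and ending with a right one. Each right world bears the same letter as its predecessor.

These statements are first-order, since the first element, last element and successor relation among coloured worlds are definable. If $\theta$ holds, the blocks in statement 2 give a solution.

Conversely, take a solution whose common word has length $n$. Choose a language with more than $4n$ worlds. Select distinct worlds $x_1,\dots,x_{2n},y_1,\dots,y_{2n}$, and let $C$ be the set of the others. Put $A=C\cup\{x_1,\dots,x_{2n}\}$ and $B=C\cup\{y_1,\dots,y_{2n}\}$.

Let the prior have $C$ as its first level, followed by a linear order in which the $x_i$ and the $y_i$ each occur in order of index. Choose their interleaving, and the colours, so that the left worlds $x_1,x_3,\dots,x_{2n-1}$ and the right worlds $y_2,y_4,\dots,y_{2n}$ spell the blocks of the solution. Leave all other worlds uncoloured.

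Whatever the interleaving, the two lexicographic revisions are
$$\begin{gathered}C\prec x_1\prec\dots\prec x_{2n}\prec y_1\prec\dots\prec y_{2n},\\ C\prec y_1\prec\dots\prec y_{2n}\prec x_1\prec\dots\prec x_{2n}.\end{gathered}$$
The permutation that exchanges each $x_i$ with $y_i$ exchanges these orders. By anonymity and neutrality it fixes the aggregate, so $x_i\sim_\oplus y_i$. By (SPU), $x_i\prec_\oplus x_{i+1}$. Hence
$$x_1\prec_\oplus y_2\prec_\oplus x_3\prec_\oplus\dots\prec_\oplus y_{2n}.$$
By (C2), this chain survives the revision by $A\wedge B=C$. So $\theta$ holds.

Thus $\neg\theta$ is sound iff the instance has no solution. $\square$

### Proposition 1 (decidable cases)

(a) Fix a two-step postulate. A *reduct* consists of:

- a nonempty set $V$ of cells of its variables, with a TPO $\preccurlyeq$ on $V$;
- for each nonempty $A\subseteq V$, a TPO $\preccurlyeq_A$ that is an AGM and DP revision of $\preccurlyeq$ by $A$;
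- for each package $S$ of subsets of $V$, a TQ aggregate $\preccurlyeq^0_S$ of the orders $\preccurlyeq_A$ with $A\in S$, and an AGM and DP revision $\preccurlyeq_S$ of $\preccurlyeq^0_S$ by $\bigwedge S$.

There are finitely many reducts, and each determines a truth value for the postulate. It suffices to show that the postulate is unsound iff some reduct falsifies it.

Given a counterexample, let $V$ be the set of consistent cells. In each relevant TPO, order the cells by their lowest worlds. A DP revision by a union of cells does not alter the order within any cell, so the same worlds represent the cells before and after it. Hence the AGM and DP constraints are inherited. So is (F), by applying it to unions of cells. We obtain a falsifying reduct.

Conversely, take a falsifying reduct with $p$ packages. We must realise it while ensuring that $\oplus$ and $\ast'$ are functions.

Take a *base* with one world for each cell in $V$, ordered by $\preccurlyeq$. Above it, put $p+1$ further levels, called *layers*. Each layer has at least one world from every cell in $V$ and none from other cells, and the total number of worlds is a power of two.

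Let revision by $A\subseteq V$ order the base by $\preccurlyeq_A$, keep the layers above it in order, and split each layer into its $A$-worlds followed by the others. This obeys the AGM and DP constraints. Distinct sets $A$ split a layer differently, so distinct packages have distinct profiles.

For the $j$th package $S$, aggregate the base as $\preccurlyeq^0_S$. If $S$ is a singleton, split all layers according to its member. Otherwise, split the first $j$ layers according to one member of $S$, and the remaining layers according to another. This is a TQ aggregate, and distinct packages receive distinct aggregates.

We may therefore let $\ast'$, applied to this aggregate and $\bigwedge S$, order the base by $\preccurlyeq_S$ and leave the rest unchanged above it. Take the states to be TPOs, and use STQ and lexicographic revision in all cases not yet specified. The resulting TQ operator violates the postulate.

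(b) Fix the set $V$ of consistent cells, for which there are finitely many possibilities. For each package $S$ in the postulate, $v_S$ is then a known constant on each cell. So the least ranks of the cells are transformed by the same formula as the ranks of worlds.

That formula uses only minima, addition, subtraction and multiplication by known constants. Hence the postulate translates into a formula of Presburger arithmetic in the initial ranks of the cells. Every assignment of ranks to $V$ with minimum $0$ is realised in some language. Soundness thus reduces to the truth of finitely many Presburger sentences, which is decidable.

(c) Encode a prior, together with values of the variables, as a word that lists the worlds from the bottom. Each position records its cell and whether it begins a new level. The prior and the posteriors of the counting operator are first-order definable on such words.

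A first-order definable set of finite words is effectively regular [Büchi, 1960]. So the lengths of the words that falsify the postulate form an effectively given, ultimately periodic set. The postulate is unsound iff this set contains a power of two. This is decidable, since the powers of two are ultimately periodic modulo any period. $\square$
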